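\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title[Studentized U-statistics normal to every order]{Studentized U-statistics that are normal to every polynomial order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Leung, Shao and Zhang proved a Berry-Esseen bound of order $n^{-1/2}$ for jackknife-Studentized U-statistics of any degree. We ask how far this rate can be improved for one fixed kernel. For every degree $m\ge26$, we construct a non-degenerate kernel with finite moments, not depending on $n$, for which the Kolmogorov distance to the normal law is $O(n^{-J})$ for every $J$. In fact, all coefficients in the expansions of the even cumulants can be prescribed at will. For $2\le m\le25$ we reach the rate $n^{-\max(3,m-2)}$. In the other direction, the distance is at least $e^{-Cn}$ for large $n$ whenever the kernel is bounded and not almost everywhere zero on a set $A^m$, as is the case in our examples.
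\end{abstract}

\maketitle

\section{Introduction}

We study how accurate the normal approximation to a Studentized U-statistic can be when the kernel and the law of the data are held fixed. Let $X_1,\dots,X_n$ be independent and identically distributed, and let $h$ be a symmetric kernel of degree $m$ with mean zero. Its canonical function is $g(x)=\bE[h(x,X_2,\dots,X_m)]$, and $h$ is non-degenerate if $\sigma^2\equiv\bE[g^2(X_1)]>0$. Let $U_n$ be the average of $h$ over all $m$-subsets of the sample, and $q_i$ its average over those containing $X_i$. With the jackknife variance estimator \cite{Arv}, the Studentized U-statistic is
\begin{equation}\label{Tn}
T_n\equiv\frac{F_n}{\sqrt{B_n}},\qquad F_n\equiv\frac{\sqrt n\,U_n}{m},\qquad B_n\equiv\frac{n-1}{(n-m)^2}\sum_{i=1}^n(q_i-U_n)^2 .
\end{equation}
When $B_n=0$, it equals $+\infty$, $-\infty$ or $0$ according to the sign of $F_n$. Our object is
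\[
\Delta_n(h)\equiv\sup_{x\in\bR}|\bP(T_n\le x)-\Phi(x)|.
\]

For $\sigma=1$ and $2m<n$, Leung, Shao and Zhang \cite[Theorem 3.1]{LSZ} proved that
\begin{equation}\label{LSZ}
\Delta_n(h)\le C\,\frac{\|g\|_3^3+m(\|h\|_2^2+\|g\|_3\|h\|_3)}{\sqrt n}
\end{equation}
with an absolute constant $C$. For $m=2$, Jing, Liu, Wang and Zhou \cite{JLWZ} have since lowered the moment of $h$ to $5/3$, and shown that the rate and the moment exponents are then optimal for bounds that are uniform over kernels; see \cite{BGZ} for the standardized case. These optimality results concern the least favourable kernels. They do not say how small $\Delta_n(h)$ can be for a favourable one.

Without Studentization the question is trivial, since an additive kernel of normal data gives an exactly normal statistic. Studentization creates an obstacle. For Student's statistic ($m=1$), with a non-singular law and a finite fourth moment, the Edgeworth expansion holds up to $o(1/n)$ \cite{Hall87}. If its $n^{-1/2}$ term vanishes, the next term is
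\[
n^{-1}x\Big\{\frac{\kappa(x^2-3)}{12}-\frac{x^2+1}{4}\Big\}\Phi'(x),
\]
where $\kappa$ is the excess kurtosis. No value of $\kappa$ removes it, so the rate is at best $1/n$. Expansions for $m=2$ are given in \cite{Hel,Mae}, but we know of no earlier example, of any degree, with $\Delta_n(h)=o(1/n)$. Higher accuracy is normally obtained by correcting the statistic or its critical values \cite{Hall83}; here neither is changed.

We prove a construction and a lower bound. Theorem \ref{thm:main} gives, for each $m\ge26$, a single kernel with $\Delta_n(h)=O(n^{-J})$ for every $J$. Already for $m=2$ it gives the rate $n^{-3}$. Theorem \ref{thm:lower} shows that, under a weak local boundedness condition satisfied by these kernels, the convergence is at most exponentially fast. We do not decide whether all polynomial orders can be reached for $2\le m\le25$, or whether an exponential rate is attained.

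The degree has to stay fixed while infinitely many equations are solved, $j+1$ of them at order $n^{-j}$. We solve them by altering the kernel on rare sets of observations, as one uses distant atoms in the classical moment problem. Since probabilities are non-negative, the effect of a rare set can be added but not subtracted. The main step is therefore to show that the possible effects are not confined to a half-space. Some effects do have a forced sign, such as the upward bias of the jackknife \cite{ES}.

\medskip
\noindent{\bf\emph{Notation}}. $\Phi$ is the standard normal distribution function, $H_i$ is the monic Hermite polynomial of degree $i$, and $\|\cdot\|_p$ is the $L^p$-norm. We put $k^{\underline a}=k(k-1)\cdots(k-a+1)$ and $k^{\overline a}=k(k+1)\cdots(k+a-1)$. A \emph{form} is a homogeneous polynomial. $\cP_r$ is the space of real polynomials in $k$ of degree at most $r$ that vanish at $0$, with any fixed norm. The variables $t$ and $y$ are always related by $y=t^2/2$. From now on, constants may depend on anything except $n$, unless stated otherwise.

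\section{General expansion and perturbation results for Studentized U-statistics}\label{sec:general}

In this section an observation is a sequence $x=(x(0),x(1),\dots)$ of independent standard normal coordinates. Such a sequence is a function of one uniform variable, so the data could equally be uniform on $[0,1]$. We call a symmetric kernel \emph{admissible} if
\begin{itemize}
\item all its moments are finite, and $h(-x_1,\dots,-x_m)=-h(x_1,\dots,x_m)$;
\item it is affine in the coordinate $x_i(0)$ of each argument, and $g(x)-c(h)x(0)$ does not depend on $x(0)$ for some constant $c(h)\ne0$.
\end{itemize}
An admissible kernel has mean zero, and $\sigma\ge|c(h)|>0$. Joint cumulants of $(F_n,B_n)$ that contain $F_n$ an odd number of times vanish. By Lemma \ref{lem:alg}, expanding the others in powers of $1/n$ gives a formal series
\begin{equation}\label{K}
\log\bE[e^{tF_n-zB_n}]=\sum_{j\ge0}n^{-j}K_j(y,z),\qquad K_0=\sigma^2(y-z),
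\end{equation}
where $K_j$ is a polynomial of degree at most $j+1$. Its coefficients are polynomials in expectations of products of copies of $h$.

To pass from $(F_n,B_n)$ to the ratio $T_n$, define a linear map $\cM:\bR[y,z]\to\bR[k]$ by
\[
\cM(y^az^b)=k^{\underline a}\,k^{\overline b}.
\]
The following facts are checked on monomials.

\begin{property}[Properties of $\cM$]\label{prop:M}
\
\begin{enumerate}
\item $\cM$ is a degree-preserving bijection from $\bR[y]$ onto $\bR[k]$.
\item If $f$ is a form of degree $d$, then $\cM f=2^df(\frac12,\frac12)k^d+\text{lower powers of }k$.
\item If $f$ is a form of degree $d$, then $\cM((y-z)f)=-d\,\cM f$.
\end{enumerate}
\end{property}

By (i), there are unique polynomials $C_j(y)=C_j(h;y)$ such that, as formal series in $1/n$,
\begin{equation}\label{Cdef}
\cM\exp\Big\{\sum_{j\ge1}n^{-j}C_j(y)\Big\}=\cM\exp\Big\{\sum_{j\ge1}n^{-j}K_j(y/\sigma^2,z/\sigma^2)\Big\}.
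\end{equation}
Solving recursively shows that
\begin{equation}\label{triang}
\cM C_j=\cM K_j(y/\sigma^2,z/\sigma^2)+\text{a polynomial function of }(\sigma^{-2},K_1,\dots,K_{j-1}).
\end{equation}
In particular, $C_j(h)$ is continuous along admissible kernels that converge in every $L^p$.

The first result is an expansion of the classical type \cite{BG,JM}. Our kernels will not have finite rank, so we give a proof in Appendix \ref{app:edge}.

\begin{theorem}[Edgeworth expansion of every order]\label{thm:edge}
Let $h$ be admissible. Then $\cM C_j\in\cP_{j+1}$ for all $j\ge1$, and for every $J\ge1$,
\[
\sup_{x\in\bR}|\bP(T_n\le x)-\Phi_{n,J}(x)|=O(n^{-J}).
\]
Here $\Phi_{n,J}(-\infty)=0$, and the Fourier--Stieltjes transform of $\Phi_{n,J}$ consists of the terms of degree less than $J$ in $1/n$ of
\begin{equation}\label{formal}
\exp\Big\{-t^2/2+\sum_{j\ge1}n^{-j}C_j(-t^2/2)\Big\}.
\end{equation}
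\end{theorem}

We next describe the perturbations. Let $W,Z_1,Z_2,\dots$ be independent standard normal variables. A \emph{template} is a triple $(P,Q,\nu)$, where $\nu\ge0$ and $P,Q$ are real polynomials in these variables with
\[
\deg P\le m-1,\qquad\deg Q\le m-2.
\]
Expand $P=\sum_bP_bH_b$, where $H_b=H_{b_0}(W)\prod_{s\ge1}H_{b_s}(Z_s)$ has degree $|b|$, and put $P(\delta)=\sum_b\delta^{|b|}P_bH_b$. Define $Q_b$ and $Q(\delta)$ in the same way. With $M$ an independent Poisson variable of mean $\nu\delta^{-2}$, set
\begin{equation}\label{S}
\begin{split}
D&=\delta P(\delta)+\delta^3(M-\nu\delta^{-2})Q(\delta),\\
\cS&=\bE_t\exp\big\{tD-z\big(2\partial_WD+|\nabla D|^2+D^2+\delta^6MQ(\delta)^2\big)\big\}.
\end{split}
\end{equation}
The gradient is taken in all the normal variables, and $\bE_t$ means that $W$ is given mean $t$, so that $\bE_tH_i(W)=t^i$.

We read $\cS$ as a formal power series in $\delta$. This makes sense because the $s$th cumulant of $\delta^3(M-\nu\delta^{-2})$ is $\nu\delta^{3s-2}$ for $s\ge2$. In every term, the exponent of $t$ plus twice that of $z$ is at most the exponent of $\delta$. Changing the signs of all normal variables shows that $\cS$ is invariant under $(t,\delta)\mapsto(-t,-\delta)$. Hence the coefficient $\cS_r$ of $\delta^{2r}$ is a polynomial in $(y,z)$ of degree at most $r$, and
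\[
\Psi_r(P,Q,\nu)\equiv\cM\cS_r\in\cP_r\qquad(r\ge1).
\]

A template acts on a kernel as follows. For $d\le m$ functions $f_1,\dots,f_d$ of one observation, let
\[
[f_1,\dots,f_d](x_1,\dots,x_m)=\frac m{m^{\underline d}}\sum_{i_1,\dots,i_d\text{ distinct}}f_1(x_{i_1})\cdots f_d(x_{i_d}).
\]
Suppose that $h$ is admissible and depends on finitely many coordinates. Associate the function $g/\sigma$ with $W$, and a different unused coordinate with each $Z_s$ in the template. Let $f^b$ be the list in which these functions occur $b_0,b_1,\dots$ times. Using two further unused coordinates $a,a'$, take a set $A=\{x(a)>u\}$ of probability $\epsilon<1/2$ and a set $A'=\{|x(a')|>u'\}$ of probability $\nu\lambda^{-2}$. Define
\begin{equation}\label{pert}
\begin{split}
\tilde h&=\sum_bP_b\lambda^{|b|+1}[1_A,f^b]+\sum_bQ_b\lambda^{|b|+3}[1_A,1_{A'}-\nu\lambda^{-2},f^b],\\
h^{\lambda,\epsilon}(x_1,\dots,x_m)&=h(x_1,\dots,x_m)+\sigma\tilde h(x_1,\dots,x_m)-\sigma\tilde h(-x_1,\dots,-x_m).
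\end{split}
\end{equation}
Informally, $D$ with $\delta=\lambda/\sqrt n$ is the change in $F_n/\sigma$ caused by one observation in $A$.

A \emph{family} will mean a collection of admissible kernels $h_\theta$, indexed by a compact metric space, that depend on a common finite set of coordinates and are continuous in $\theta$ in every $L^p$.

\begin{theorem}[Effect of a rare set]\label{thm:pert}
Let $(h_\theta)$ be a family, $a(\theta)\ge0$ a continuous function, $(P,Q,\nu)$ a template and $j\ge1$. Put $\epsilon=\frac12a(\theta)\lambda^{-2j-2}$. Then $(h_\theta^{\lambda,\epsilon})$ is a family for large $\lambda$. As $\lambda\to\infty$, uniformly in $\theta$:
\begin{enumerate}
\item $\cM C_j(h^{\lambda,\epsilon}_\theta)-\cM C_j(h_\theta)\to a(\theta)\Psi_{j+1}(P,Q,\nu)$;
\item $C_i(h^{\lambda,\epsilon}_\theta)\to C_i(h_\theta)$ for $1\le i<j$, and $c(h^{\lambda,\epsilon}_\theta)\to c(h_\theta)$;
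\item $\|h^{\lambda,\epsilon}_\theta-h_\theta\|_p\to0$ for $1\le p<(2j+2)/(m+1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:pert}. The restriction $a(\theta)\ge0$ is overcome by the next theorem, proved in Appendix \ref{app:cone}. Put
\[
J_m\equiv\max(3,m-2)\quad\text{for }2\le m\le25,\qquad J_m\equiv\infty\quad\text{for }m\ge26 .
\]

\begin{theorem}[Positive spanning]\label{thm:cone}
Let $m\ge2$, and let $r$ be an integer with $2\le r\le J_m$. Every element of $\cP_r$ is a finite linear combination, with non-negative coefficients, of polynomials $\Psi_r(P,Q,\nu)$.
\end{theorem}

\section{Best-case Berry-Esseen rates for Studentized U-statistics}

We can now state the main result, for data as in Section \ref{sec:general}.

\begin{theorem}[Kernels with a prescribed Edgeworth expansion]\label{thm:main}
Let $m\ge2$. For each $1\le j<J_m$, let $C_j^\circ(y)$ be any real polynomial of degree at most $j+1$ with $C_j^\circ(0)=0$. There is an admissible kernel $h$ of degree $m$ with $C_j(h)=C_j^\circ$ for all these $j$. In particular:
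\begin{enumerate}
\item for each $m\ge26$, there is a non-degenerate kernel of degree $m$ with finite moments such that $\Delta_n(h)=O(n^{-J})$ for every $J$;
\item for each $2\le m\le25$, there is such a kernel with $\Delta_n(h)=O(n^{-\max(3,m-2)})$.
\end{enumerate}
\end{theorem}

For $m\ge26$, the restriction $\cM C_j\in\cP_{j+1}$ in Theorem \ref{thm:edge} is thus the only one on the Edgeworth coefficients of admissible kernels. For example, the choice $C_J^\circ=y$, with all other $C_j^\circ=0$, makes $n^J\Delta_n(h)$ converge to a positive limit. So every positive integer is the exact exponent of some kernel of degree $26$.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Let the data have any law and let $m\ge1$. Suppose that, for some measurable set $A$, the kernel $h$ is bounded and not almost everywhere zero on $A^m$. Then there is $C<\infty$ such that $\Delta_n(h)\ge e^{-Cn}$ for all large $n$. The kernels in Theorem \ref{thm:main} can be chosen to satisfy this hypothesis.
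\end{theorem}

The kernels of Theorem \ref{thm:main} come from a fixed point theorem, but the first cancellation can be seen explicitly. For $m=2$, take
\[
h(x,x')=x(0)+x'(0)+2^{-1/2}\{x(0)x'(1)+x(1)x'(0)+x(2)x'(3)+x(3)x'(2)\}.
\]
Up to $O(n^{-2})$, the variance and fourth cumulant of $F_n$ are $1+1/n$ and $6/n$, the mean and variance of $B_n$ are $1+2/n$ and $4/n$, and the joint cumulant of $(F_n,F_n,B_n)$ is $3/n$. Thus $K_1=(y-2z)(1+y-z)$, and $C_1=0$ by Property \ref{prop:M}(iii). This kernel changes sign when coordinates $0$ and $2$ do, which serves the same purpose as oddness in Theorem \ref{thm:edge}. It therefore has $\Delta_n(h)=O(n^{-2})$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start from $h_0=\sum_{i\le m}x_i(0)$, for which $c(h_0)=1$. For $1\le j<J_m$ we construct closed balls $\cB_j\subset\cP_{j+1}$ and families $h_j=h_j(\theta_1,\dots,\theta_j)$ indexed by $\cB_1\times\dots\times\cB_j$. Given $h_{j-1}$, let $\cB_j$ have centre $0$ and radius
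\begin{equation}\label{radius}
1+\sup_{\theta_1,\dots,\theta_{j-1}}\|\cM C_j^\circ-\cM C_j(h_{j-1})\|,
\end{equation}
which is finite by compactness.

Apply Theorem \ref{thm:cone} to the vectors of a basis of $\cP_{j+1}$ and to their negatives. This gives finitely many templates, with values $\Psi^{(s)}_{j+1}$, and continuous functions $a_s\ge0$ on $\cB_j$ such that $\sum_sa_s(\theta_j)\Psi_{j+1}^{(s)}=\theta_j$. Apply Theorem \ref{thm:pert} to these templates one after another, each time with $\lambda$ large enough. We obtain a family $h_j$ such that, uniformly in the parameters,
\begin{equation}\label{step}
\|\cM C_i(h_j)-\cM C_i(h_{j-1})-\theta_j1_{\{i=j\}}\|\le2^{-j}\qquad(1\le i\le j),
\end{equation}
and
\[
|c(h_j)-c(h_{j-1})|\le3^{-j},\qquad\|h_j-h_{j-1}\|_{j/m}\le2^{-j}\quad\text{if }j\ge m.
\]
We can also ensure that the sets $\pm A$ used at this stage have total probability at most $2^{-j}$.

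Let $\theta=(\theta_j)$ range over $\cB=\prod_j\cB_j$. If $J_m<\infty$, let $h(\theta)$ be the last kernel constructed. Otherwise $h_j$ converges in every $L^p$, uniformly in $\theta$, to a kernel $h(\theta)$. In both cases $h(\theta)$ is admissible with $c(h(\theta))\ge1/2$, and it is continuous in $\theta$ in every $L^p$ for the product topology on $\cB$. By \eqref{step} and the continuity of $C_j$,
\[
\cM C_j(h(\theta))=\cM C_j(h_{j-1})+\theta_j+e_j(\theta),\qquad\|e_j(\theta)\|\le1.
\]
By \eqref{radius}, and since $\cM C_j\in\cP_{j+1}$, the continuous map
\[
\theta\longmapsto\big(\theta_j+\cM C_j^\circ-\cM C_j(h(\theta))\big)_j
\]
sends $\cB$ into itself. The Schauder--Tychonoff theorem states that a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point, $C_j(h(\theta))=C_j^\circ$ for all $j<J_m$. Statements (i) and (ii) follow from Theorem \ref{thm:edge} on taking all $C_j^\circ=0$.
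\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mu$ be the law of the data. By polarization, there is a bounded probability density $f_0$ supported on $A$ with $\int h\,d(f_0\mu)^m\ne0$. We may assume that this integral is positive; otherwise we use the left tail of $T_n$. Let $|h|\le H$ on $A^m$.

We move $f_0\mu$ along the replicator flow (see \cite{HS}). Let $\mu_s$ be the probability measure proportional to $e^{u_s}f_0\mu$, where
\[
u_0=0,\qquad\frac{d}{ds}u_s(x)=g_s(x)\equiv\int h(x,\cdot)\,d\mu_s^{m-1}.
\]
The right-hand side is a bounded Lipschitz function of $u_s\in L^\infty(A)$, so the solution exists for all $s\ge0$. Moreover $|u_s|\le Hs$, and therefore
\[
d\mu_s/d\mu\le e^{b_s},\qquad b_s\equiv2Hs+\log\|f_0\|_\infty.
\]
Let $\vartheta_s=\int h\,d\mu_s^m$, and let $\sigma_s^2$ be the variance of $g_s$ under $\mu_s$. Differentiation gives $d\vartheta_s/ds=m\sigma_s^2$. Since $0<\vartheta_0\le\vartheta_s\le H$, we have $\int_0^\infty\sigma_s^2\,ds<\infty$, and so $\liminf_{s\to\infty}b_s\sigma_s^2=0$. We can thus fix $s$ and $x>0$ such that
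\[
x^2/2>b_s\qquad\text{and}\qquad m\sigma_sx<\vartheta_s.
\]
For a sample from $\mu_s$, Lemma \ref{lem:alg} applied to $h-\vartheta_s$ gives $U_n\to\vartheta_s$ and $B_n\to\sigma_s^2$ in probability. Hence $\mu_s^n(T_n>x\sqrt n)\to1$. Changing the measure, for large $n$,
\[
\Delta_n(h)\ge\bP(T_n>x\sqrt n)-e^{-nx^2/2}\ge\tfrac12e^{-b_sn}-e^{-nx^2/2}\ge\tfrac14e^{-b_sn}.
\]

Finally, consider a kernel constructed in the proof of Theorem \ref{thm:main}. Take for $A$ the observations that lie in none of the rare sets of the stages after $j$, and whose coordinates used up to stage $j$ are bounded by a constant $K$. On $A^m$ the kernel equals $h_j$ and is bounded. By taking $j$ and then $K$ large, $\mu(A)$ can be made arbitrarily close to $1$, and then $h$ is not almost everywhere zero on $A^m$.
\end{proof}

\appendix

\section{Technical lemmas}

Let $\cU$ be the set of sequences of random variables that are finite linear combinations of U-statistics, with fixed kernels having all moments, and with coefficients that are rational in $n$ and bounded as $n\to\infty$. The first lemma collects standard counting facts.

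\begin{lemma}[Cumulants of U-statistics]\label{lem:alg}
Let $h$ have mean zero and finite moments, and let $1\le p<\infty$.
\begin{enumerate}
\item $\cU$ is closed under products and contains $U_n$ and $B_n$.
\item The joint cumulant of $a$ elements of $\cU$ is rational in $n$ and is $O(n^{1-a})$. Consequently $\|V-\bE V\|_p=O(n^{-1/2})$ for $V\in\cU$.
\item $\bE B_n=\sigma^2+O(1/n)$ and $\|F_n-n^{-1/2}\sum_ig(X_i)\|_p=O(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), group the terms by the pattern of coincidences among their indices. In (ii), index sets of sizes $d_1,\dots,d_a$ contribute only if they are connected by their intersections, and then their union has at most $\sum d_i-a+1$ elements. The first part of (iii) follows from $\bE q_1^2=\sigma^2+O(1/n)$ and $\bE U_n^2=O(1/n)$. In the second part, the difference is $\sqrt n$ times a U-statistic whose kernel has conditional mean zero given any one argument. A term of an even moment of order $p$ vanishes unless each index set shares two elements with the union of the others. This leaves at most $pm-p$ distinct indices, so the moment of that U-statistic is $O(n^{-p})$.
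\end{proof}

\begin{lemma}[A change of sign]\label{lem:sign}
For $r\ge25$, the coefficient of $\delta^{2r}$ in $\exp\{\delta\alpha-\frac12(\delta\alpha+\delta^2\beta)^2\}$ takes both signs as $(\alpha,\beta)$ ranges over $\bR^2$.
\end{lemma}

\begin{proof}
It suffices to find averages of both signs. Put $w=\delta^2$. Averaging over a standard normal $\alpha$ turns the series into
\[
e^{w/2}(1+w)^{-1/2}\exp\Big\{-\frac{(1+\beta)^2w^2}{2(1+w)}\Big\}.
\]
Now let $(1+\beta)^2/2$ be exponential with mean $s\ge4$. The average becomes
\[
\frac{G(w)}{1+w+sw^2}=\frac{G(w)}{(1-\zeta w)(1-\bar\zeta w)},\qquad G(w)=e^{w/2}(1+w)^{1/2},
\]
where $\zeta=-\frac12+i(s-\frac14)^{1/2}$. The coefficient of $w^r$ is
\[
\operatorname{Im}\{\zeta^{r+1}G_r(1/\zeta)\}/\operatorname{Im}\zeta,
\]
with $G_r$ the Taylor polynomial of $G$ of degree $r$. For $|w|\le1/2$, termwise majorization gives $|G_r(w)-1|\le e^{1/4}(2-2^{-1/2})-1<1$. Hence $|\arg G_r(1/\zeta)|<\pi/2$. As $s$ runs over $[4,\infty)$, the argument of $\zeta^{r+1}$ changes by $(r+1)\arcsin(1/4)>2\pi$. The argument of the product therefore covers an interval longer than $\pi$, and its imaginary part takes both signs.
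\end{proof}

\section{Proof of Theorem \ref{thm:edge}}\label{app:edge}

By scaling, assume $\sigma=1$. Fix $L=5J+5$ and put
\[
S_n=F_n\sum_{q<L}\binom{-1/2}q(B_n-1)^q,\qquad W_n=n^{-1/2}\sum_ig(X_i),\qquad R_n=S_n-W_n .
\]
By Lemma \ref{lem:alg}, $S_n/\sqrt n\in\cU$ and $\|R_n\|_p=O(n^{-1/2})$ for all $p$. Taylor's formula and Markov's inequality give $\bP(|T_n-S_n|>n^{-J})=O(n^{-J})$. As $\Phi_{n,J}'$ is uniformly bounded, it suffices to prove the expansion for $S_n$.

\subsection{Moments}
The odd moments of $S_n$ vanish, and
\[
\bE S_n^{2k}=\sum_{q<L}\binom{-k}q\bE[F_n^{2k}(B_n-1)^q]+O(n^{-L/2}).
\]
The expectations on the right are read off from the series $\bE e^{tF_n-z(B_n-1)}=e^y\exp\{\sum_{j\ge1}n^{-j}K_j\}$. A term $e^yy^az^q$ contributes $(2k-1)!!\,k^{\underline a}k^{\overline q}$ to the sum. Thus $\bE S_n^{2k}/(2k-1)!!$ is given by \eqref{Cdef}, up to $O(n^{-L/2})$. To this accuracy, the cumulant generating series of $S_n$ is $y+\sum_jn^{-j}C_j(y)$. In particular $C_j(0)=0$. By Lemma \ref{lem:alg}(ii), the cumulant of order $2a$ is $O(n^{1-a})$. Since $L$ can be arbitrarily large, $\deg C_j\le j+1$.

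\subsection{Frequencies $|t|\le n^{1/10}$}
Taylor's formula gives
\begin{equation}\label{taylor}
\bE e^{itS_n}=\sum_{q<L}\frac{(it)^q}{q!}\bE[R_n^qe^{itW_n}]+O(n^{-2J-2}).
\end{equation}
Since $n^{-q/2}R_n^q\in\cU$, each expectation in the sum is a finite sum of terms
\[
n^{q/2}a(n)\varphi(t/\sqrt n)^n\psi(t/\sqrt n).
\]
Here $a$ is rational, $\varphi$ is the characteristic function of $g(X_1)$, and $\psi$ is smooth near $0$. Expanding $a$, $\log\varphi$ and $\psi$ far enough, we write the sum in \eqref{taylor} as
\[
e^{-t^2/2}\sum_{-L<j<L}n^{-j/2}\pi_j(t)+O(n^{-L/2})
\]
uniformly in $|t|\le n^{1/10}$, with polynomials $\pi_j$. The same expansion holds for each derivative at $t=0$. The $a$th derivative of the sum at $0$ is also $i^a\bE S_n^a+O(n^{-L/2})$. Hence, by the preceding subsection, $e^{-t^2/2}\pi_j(t)$ is the coefficient of $n^{-j/2}$ in \eqref{formal}.

Let $\widehat\Phi_{n,J}$ denote the transform of $\Phi_{n,J}$. Using \eqref{taylor} for $|t|\ge n^{-J}$, and the trivial bound $|\bE e^{itS_n}-\widehat\Phi_{n,J}(t)|\le C|t|$ for smaller $t$, we obtain
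\begin{equation}\label{low}
\int_{|t|\le n^{1/10}}|\bE e^{itS_n}-\widehat\Phi_{n,J}(t)|\frac{dt}{|t|}=O(n^{-J}).
\end{equation}

\subsection{Larger frequencies}
The standard normal variable $V=n^{-1/2}\sum_iX_i(0)$ is independent of the residuals $X_i(0)-V/\sqrt n$ and of all other coordinates. Condition on these. Then $W_n$ equals $c(h)V$ plus a constant, and $R_n$ is a polynomial in $V$ of bounded degree. Norms on a finite-dimensional space are equivalent, so each coefficient of this polynomial has $L^p$-norm $O(n^{-1/2})$ for every $p$.

Fix any $a>0$. Outside an event of probability $O(n^{-a})$, all these coefficients are at most $n^{-1/4}$ in absolute value. On $|V|\le2\log n$, the first derivative of $S_n$ in $V$ is then bounded away from zero, and all its derivatives are bounded. Insert a smooth cutoff that equals $1$ for $|V|\le\log n$ and $0$ for $|V|\ge2\log n$. Repeated integration by parts against the normal density gives
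\[
|\bE e^{itS_n}|\le C_a(|t|^{-a}+n^{-a})\qquad(|t|\ge1).
\]
So \eqref{low} remains true for the range $|t|\le n^J$. By Esseen's smoothing inequality \cite[Section XVI.3]{Fel}, the distance $\sup_x|\bP(S_n\le x)-\Phi_{n,J}(x)|$ is at most an absolute constant times the sum of this integral and $n^{-J}\sup|\Phi_{n,J}'|$. This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:pert}}\label{app:pert}

Part (iii) follows from $\|\tilde h\|_p\le C\lambda^{m+1}\epsilon^{1/p}$. In each bracket of \eqref{pert}, all functions except $1_A$ are centred. Hence only the bracket $[1_A,g/\sigma]$ affects the dependence of the canonical function on $x(0)$, and $c(h^{\lambda,\epsilon})=c(h)(1+O(\epsilon\lambda^2))$. The other requirements for a family are clear from \eqref{pert}.

It remains to study the $C_i$, for which we may assume $\sigma=1$. We identify the highest powers of $\lambda$ in the cumulants through a limit in which $\lambda$ grows with $n$. Limits of this Gaussian and Poisson type are classical; compare \cite{DM}.

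\subsection{A Gaussian and Poisson limit}
Fix $\delta,\eta>0$, and take $\lambda=\delta\sqrt n$ and $\epsilon=\eta\lambda^{-2}$. Let $D_+=D$ be as in \eqref{S}, and let $D_-$ be obtained from $-D$ by changing the signs of all normal variables. Let $N_+,N_-$ be independent Poisson variables of mean $\eta\delta^{-2}$, independent of everything else. We claim that all joint moments of $(F_n,B_n)$ for the kernel $h^{\lambda,\epsilon}$ converge to those of
\begin{equation}\label{limit}
F=W+N_+D_++N_-D_-,\qquad B=|\nabla F|^2+N_+D_+^2+N_-D_-^2+M(\partial_MF)^2 .
\end{equation}

The variable $\sqrt{B_n}$ is a seminorm of the kernel. By Lemma \ref{lem:alg} applied to $h-[g]$, we may therefore replace $h$ by $[g]$. Then $F_n$ is a fixed linear combination of terms $(n^d/n^{\underline d})E$, where
\[
E=\sum_{i_1,\dots,i_d\text{ distinct}}\phi_1(X_{i_1})\cdots\phi_d(X_{i_d}).
\]
Each $\phi_s$ is of one of two kinds. It is either $n^{-1/2}$ times one of the orthonormal functions associated with $W,Z_1,\dots$, or one of $1_A$, $1_{-A}$, $1_{A'}-\nu\lambda^{-2}$. No factor of the second kind is repeated within a term.

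Consider the sums $\sum_i\prod_{s\in I}\phi_s(X_i)$, for arbitrary non-empty lists $I$ of such factors. Their joint cumulants converge, and hence so do their joint moments. The limits are as follows.
\begin{itemize}
\item One factor of the first kind gives the associated normal variable, and two equal factors of this kind give $1$.
\item Powers of $1_{\pm A}$ give $N_\pm$. The function $1_{A'}-\nu\lambda^{-2}$ gives $M-\nu\delta^{-2}$, and its higher powers give $M$.
\item All other lists give $0$.
\end{itemize}
By inclusion and exclusion, $E$ is a fixed polynomial in these sums. Only single factors and equal pairs of the first kind survive in the limit, each pair with a minus sign. This produces the Hermite polynomials, and gives the formula for $F$.

Next, $B_n=\frac{n-1}n\sum_i(F_n-F_{n,i})^2$, where $F_{n,i}$ is $\sqrt n/m$ times the U-statistic computed without $X_i$. The term above contributes
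\[
\frac{n^d}{(n-1)^{\underline d}}\Big(E_i-\frac dnE\Big)
\]
to $F_n-F_{n,i}$, where $E_i$ is the part of $E$ involving $X_i$. The term $dE/n$ is negligible in $B_n$. If $E^{(I)}$ denotes $E$ with the factors in $I\subset\{1,\dots,d\}$ removed, then
\[
E_i=\sum_{I\ne\emptyset}(-1)^{|I|-1}|I|!\,E^{(I)}\prod_{s\in I}\phi_s(X_i).
\]
For two terms $E,E'$, only singletons $I$ contribute to the limit of $\sum_iE_iE_i'$. Factors of the first kind give the inner product of the gradients. Factors of the second kind give the corresponding count times the product of the derivatives in that count. This proves \eqref{limit}.

\subsection{Comparison of coefficients}
With $\epsilon=\eta\lambda^{-2}$, each joint cumulant of $(F_n,B_n)$ for $h^{\lambda,\epsilon}$ is a finite sum
\[
\sum_{q\ge0}\sum_{e\in\mathbb Z}\eta^q\lambda^ea_{q,e}(n)
\]
with rational functions $a_{q,e}$. Its part with $q=0$ is the cumulant for $h$. We have shown that the sum converges when $\lambda=\delta\sqrt n$, for all $\delta,\eta>0$. Hence each $n^{e/2}a_{q,e}(n)$ converges, and its limit is the coefficient of $\eta^q\delta^e$ in the corresponding cumulant of $(F,B)$. It follows that
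\begin{equation}\label{Kpert}
K_i(h^{\lambda,\epsilon})=K_i(h)+\sum_{q\ge1}\sum_{e\le2i}\eta^q\lambda^eK_{i,q,e},
\end{equation}
where $K_{i,q,2i}$ is the coefficient of $\eta^q\delta^{2i}$ in $\log\bE e^{tF-zB}$. The sum is finite. Its coefficients are bounded over a family, being polynomials in expectations of products of copies of $h/\sigma$ and $g/\sigma$.

When $N_+=N_-=0$, we have $(F,B)=(W,1)$. When $N_+=1$ and $N_-=0$, the conditional expectation of $e^{tF-zB}$ is $e^{y-z}\cS$. When $N_+=0$ and $N_-=1$, it is the same with $-t$ in place of $t$. The derivative of $\log\bE e^{tF-zB}$ at $\eta=0$ is therefore
\[
\delta^{-2}\{\cS(t,z)+\cS(-t,z)-2\},
\]
and so $K_{j,1,2j}=2\cS_{j+1}$. Put $\eta=\frac12a(\theta)\lambda^{-2j}$ in \eqref{Kpert}. As $\lambda\to\infty$, the change in $K_i$ tends to $0$ for $0\le i<j$, and to $a(\theta)\cS_{j+1}$ for $i=j$. By \eqref{triang}, this proves (i) and (ii). \qed

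\section{Proof of Theorem \ref{thm:cone}}\label{app:cone}

A proper convex cone in $\cP_r$ lies in a half-space. So let $\ell$ be a linear functional on $\cP_r$ with
\begin{equation}\label{dual}
\ell(\Psi_r(P,Q,\nu))\ge0\quad\text{for all templates};
\end{equation}
we must show that $\ell=0$. Unless stated otherwise, $Q=0$.

The left side of \eqref{dual} is a polynomial in $\nu$ and in the coefficients of $P$ and $Q$. We repeatedly use two facts. The part of lowest degree of a non-negative polynomial, in any set of its variables, is non-negative. A non-negative polynomial that is odd in some real variables is zero.

To compute leading coefficients, we use Property \ref{prop:M}(ii). That is, we keep the terms of top degree in $(y,z)$, which allows $H_i(W)$ to be replaced by $t^i$, and then put $t=1$ and $z=1/2$.

\subsection{The cases $r=2,3$}
Take $P=\alpha+\beta W+\gamma Z_1$, which is allowed for all $m\ge2$, and put $\tau=\beta^2+\gamma^2$. Gaussian integration gives
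\begin{equation}\label{linear}
\cS=(1+2z\delta^4\tau)^{-1/2}\exp\Big\{(y-z)(2\delta^2\beta+\delta^4\tau)+t\delta\alpha-\frac{z(\delta\alpha+t\delta^2\beta+t\delta^4\tau)^2}{1+2z\delta^4\tau}\Big\}.
\end{equation}
From this,
\[
\Psi_2=\tfrac13(k-k^2)\alpha^4-4k^2\alpha^2\beta-2k^2\beta^2-k\tau .
\]
The choices $(\alpha^2,\beta,\gamma)=(0,0,1)$, $(\sqrt3,0,0)$ and $(\sqrt3,-1,0)$ give $-k$, $k-k^2$ and $(4\sqrt3-3)k^2$. These positively span $\cP_2$.

For $r=3$ and $\alpha=0$, we get $\Psi_3=8k^2\beta^3+(2k-4k^2)\beta\tau$. This is odd in $\beta$, so $\ell(k)=\ell(k^2)=0$. For general $\alpha$, the coefficient of $k^3$ in $\Psi_3$ is $8\alpha^2(\alpha^4/45+\alpha^2\beta/3+\beta^2/2)$. With $\alpha=1$, it is positive at $\beta=0$ and negative at $\beta=-1/3$. Hence $\ell=0$.

\subsection{The cases $4\le r\le m-2$}
Let $2\le p\le r$. Take $s\in\{1,2\}$ with $s<p$, and put
\[
l=r-p,\qquad i=p-1-s,\qquad i'=p-1+s .
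\]
Consider $P=(aH_i(W)+a'H_{i'}(W))H_l(Z_1)/\sqrt{l!}$, which has degree at most $r+1$. In $D$, the coefficients $a$ and $a'$ are multiplied by $\delta^{r-s}$ and $\delta^{r+s}$. The only monomial of degree at most two in $(a,a')$ that can occur in $\cS_r$ is thus $aa'$. So $\ell\cM$ annihilates its coefficient, which is
\[
\bE_t\big[(tH_i-2zH_i')(tH_{i'}-2zH_{i'}')-2z\{(l+1)H_iH_{i'}+H_i'H_{i'}'\}\big],
\]
the Hermite polynomials being evaluated at $W$. This has degree at most $p$ in $(y,z)$. At $t=1$ and $z=1/2$, its part of degree $p$ equals $(p-2)^2-s^2-l-1$, which is non-zero for at least one permitted $s$. Hence $\ell$ annihilates a polynomial of each exact degree $2,\dots,r$. For $p=2$ the displayed expectation is $4y(y-(r+1)z)$, and so $\ell(rk^2+k)=0$.

Now take $P=\beta W+\gamma H_{r-2}(Z_1)/\sqrt{(r-2)!}$. Then $\cS_r$ has no term of degree at most two in $(\beta,\gamma)$, so $\ell\cM$ annihilates its cubic part. The coefficient of $\beta\gamma^2$ is $2(y-z)(y-(r-1)z)-4yz$, whose image is $2(r-2)k-4k^2$. This is not proportional to $rk^2+k$. Hence $\ell=0$.

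These two subsections cover $m\le25$, and also $r\le24$ when $m\ge26$. From now on $m\ge26$ and $r\ge25$.

\subsection{Large $r$: the low powers of $k$}\label{sub:low}
Put $v=1$ if $r$ is odd and $v=2$ if $r$ is even, and let
\[
c=2v-1,\qquad\rho=r+v-1.
\]
Both numbers are odd. The polynomial $Q$ serves only to obtain this parity when $r$ is even. Differentiating the Poisson expectation in \eqref{S} at $\nu=0$ shows that the coefficient of $\nu$ in $\cS$ is
\begin{equation}\label{nu}
\delta^{-2}\bE_t\exp\{tD-z(2\partial_WD+|\nabla D|^2+D^2+\delta^6Q(\delta)^2)\},\qquad D=\delta P(\delta)+\delta^3Q(\delta),
\end{equation}
with the terms of degree at most one in $Q$ deleted.

For odd orders $l_b$, put $Y_b=H_{l_b}(Z_b)/\sqrt{l_b!}$, so that $\bE Y_b^2=1$ and $\bE|\nabla Y_b|^2=l_b$. Consider a finite sum
\[
V=\sum_{b\ge1}\gamma_bY_b+\gamma_0Y_1Y_2Y_3 .
\]
If $v=1$, take $P=V$. If $v=2$, take $P=0$ and $Q=V$, divide \eqref{dual} by $\nu$, and let $\nu\to0$. In both cases, $\ell\cM$ is non-negative on the coefficient of $\delta^{2\rho}$ in
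\[
\bE\,\Omega(D,|\nabla D|^2),\qquad D=\delta^cV(\delta),\qquad\Omega(u,w)\equiv e^{tu-z(vu^2+w)} .
\]
When $\gamma_0=0$, this series is even in each $\gamma_b$, and $\gamma_b^2$ is multiplied by $\delta^{2(c+l_b)}$. All exponents of $\delta$ are then multiples of four, whereas $2\rho$ is not. So the coefficient vanishes at $\gamma_0=0$, and $\ell\cM$ must annihilate its part that is linear in $\gamma_0$.

Introduce the commuting operators
\[
L_l=\tfrac12\partial_u^2+l\,\partial_w .
\]
Extracting the coefficient of $\gamma_b^2$, for $b\ge4$, applies $L_{l_b}$ to $\Omega$. Extracting that of $\gamma_0\gamma_1\gamma_2\gamma_3$ applies $\partial_u^4+2l\partial_u^2\partial_w=4L_0L_l$, where $l=l_1+l_2+l_3$, and comes with the power $\delta^{4c+2l}$. After renaming the orders, we conclude that
\begin{equation}\label{kill}
\ell\cM\big(L_0L_{l_1}\cdots L_{l_d}\Omega(0,0)\big)=0
\end{equation}
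whenever $l_1,\dots,l_d\in[3,23]$ are odd and $\sum_i(c+l_i)=\rho-c$.

The number $\rho-c$ is even and at least $24$. Put $N=\lfloor(\rho-c)/8\rfloor$, so that
\begin{equation}\label{N}
N\ge3\qquad\text{and}\qquad8(N+1)\ge r.
\end{equation}
Let $d\in\{N-1,N\}$. Since $8d\le\rho-c\le16d$, we can take $5\le l_1\le\dots\le l_d\le15$ in \eqref{kill}. For $l\le l'$,
\begin{equation}\label{pair}
L_lL_{l'}-L_{l-2}L_{l'+2}=2(l'-l+2)\,\partial_w^2 .
\end{equation}
Applying this to consecutive pairs shows that \eqref{kill} holds with the product of operators replaced by $L_0\partial_w^eL_{l_{e+1}}\cdots L_{l_d}$, for each even $e$ with $2\le e\le d$. If $e<d$, repeat the argument with $l_2$ raised by two and $l_d$ lowered by two, and subtract. This gives the same conclusion for $L_0\partial_w^{e+1}L_{l_{e+1}}\cdots L_{l_{d-1}}$. These operators form a triangular system, and so
\[
\ell\cM\big(z^e\,\partial_u^{2(d+1-e)}\Omega(0,0)\big)=0\qquad(2\le e\le d).
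\]

The polynomial $\partial_u^{2i}\Omega(0,0)$ is a form of degree $i$ in $(y,z)$, with a non-zero coefficient of $y^i$. For $i\ge1$, it has mean zero when $z=1$ and $y=vW^2$, because $\bE e^{\sqrt{2v}Wu-vu^2}=1$. Thus the last display says that there are constants $a_d$ with
\[
\ell\cM(z^2f)=a_d\,\bE f(vW^2,1)\quad\text{for all forms $f$ of degree }d-1.
\]
Take $f=(y-vz)z^{N-3}$. By Property \ref{prop:M}(iii),
\[
2v^2a_N=\ell\cM\big(z^2(y-z)f\big)=-N\,\ell\cM(z^2f)=0 .
\]
So $a_N=0$. By the same property, $\cM(z^e(y-z)^{N+1-e})$ is a non-zero multiple of $k^{\overline e}$ for $2\le e\le N+1$. Therefore $\ell$ annihilates every multiple of $k(k+1)$ in $\cP_{N+1}$.

Finally, let $d=N$ and $q=N+1$. The form in \eqref{kill} is
\[
y^q-\Big(vq(2q-1)+\sum_il_i\Big)y^{q-1}z+\text{a multiple of }z^2 .
\]
At $k=-1$, its image under $\cM$ equals $(-1)^q(q-1)!\,\{q-vq(2q-1)-\sum_il_i\}\ne0$. Hence $\ell$ vanishes on all of $\cP_{N+1}$.

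\subsection{Large $r$: the intermediate powers of $k$}
Suppose that $\ell\ne0$, and let $p$ be the least integer with $\ell(k^p)\ne0$. By Section \ref{sub:low} and \eqref{N}, $p\ge5$ and $r\le8(p-1)$. Here we exclude $p<r$.

Let $V=\sum_{b\le s}\gamma_bY_b$, with odd orders $l_b\le23$. If $v=1$, take $P=\beta W+V$. If $v=2$, take $P=\beta W$ and $Q=V$. In $\cS_r$, a monomial of degree $d$ in $(\beta,\gamma_1^2,\dots,\gamma_s^2)$ has a coefficient of degree at most $d$ in $(y,z)$. Thus $\ell(\Psi_r)$ has no terms with $d<p$, and its part with $d=p$ is non-negative.

If $v=2$, the only monomial free of $\nu$ is $\beta^r$, which does not belong to that part. In both cases, therefore, the coefficient of $\nu^{v-1}$ in that part is non-negative. By \eqref{S} and \eqref{nu}, its monomials $\beta^i\prod_b\gamma_b^{2e_b}$ satisfy $i+\sum_be_b(c+l_b)=\rho$. Hence $i$ is odd, and the whole coefficient vanishes. Consider the monomial $\beta^{p-s}\gamma_1^2\cdots\gamma_s^2$. Since $\ell(k^p)\ne0$, its leading coefficient must be zero. That is, if
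\begin{equation}\label{orders}
1\le s<p\qquad\text{and}\qquad\sum_{b\le s}(l_b+c-1)=\rho-p,
\end{equation}
then $p-s$ is odd and
\begin{equation}\label{lead}
\partial_\beta^{\,p-s}L_{l_1}\cdots L_{l_s}\Omega^*(0,0,0)=0,\qquad\Omega^*(\beta,u,w)\equiv e^{(1-\beta)u-(\beta^2+vu^2+w)/2}.
\end{equation}

Leave aside for now the two cases $v=2$, $\rho-p\in\{2,4\}$. Let $s$ be whichever of $\lceil(\rho-p)/21\rceil$ and the next integer has the parity of $\rho-p$. Since $\rho-p\le7p$, we have $s\le\lceil p/3\rceil+1<p$. The number $\rho-p$ is a sum of $s$ odd integers from $[c,21]$, which can be taken from $[5,21]$ when $s\ge3$. So \eqref{orders} has a solution with $l_b\le21$, and with $l_b\ge3$ when $s\ge3$.

By \eqref{pair} and $\partial_w\Omega^*=-\Omega^*/2$, we can remove the operators $L_{l_b}$ from \eqref{lead} in pairs, until one or two remain. At $u=w=0$, the odd parts in $\beta$ of $L_l\Omega^*$ and $L_lL_{l'}\Omega^*$ are
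\[
-\beta e^{-\beta^2/2}\qquad\text{and}\qquad\Big\{\Big(3v-1+\frac{l+l'}2\Big)\beta-\beta^3\Big\}e^{-\beta^2/2}.
\]
In both functions every odd Taylor coefficient is non-zero; in the second, the two contributions have the same sign. This contradicts \eqref{lead}.

In the two remaining cases, $l\equiv r-p$ is $1$ or $3$, and $p$ is odd. Take $Q=0$ and $P=\beta W+\gamma H_3(W)H_l(Z_1)/\sqrt{l!}$. A monomial $\beta^i\gamma^{2e}$ in $\cS_r$ has $i+e(l+4)=r$, and its coefficient has degree at most $i+4e=r-el$ in $(y,z)$. Hence
\[
\ell(\Psi_r)=a\beta^r+a'\beta^{p-4}\gamma^2 .
\]
Here $a'$ is $2^p\ell(k^p)$ times the coefficient of $\beta^{p-4}$ in $\frac12\{(2+\beta)^2-1-l\}e^{-\beta^2/2}$. As $p-4$ is odd, $a'\ne0$. Taking $\gamma$ large, with a suitable sign of $\beta$, contradicts \eqref{dual}.

\subsection{Large $r$: the top power of $k$}
It remains to exclude $p=r$, in which case $\ell$ is a non-zero multiple of the coefficient of $k^r$. Take $P=\alpha+\beta W$. By \eqref{linear}, the coefficient of $k^r$ in $\Psi_r$ is $2^r$ times the coefficient of $\delta^{2r}$ in $\exp\{\delta\alpha-\frac12(\delta\alpha+\delta^2\beta)^2\}$. By Lemma \ref{lem:sign} it takes both signs, contradicting \eqref{dual}. Hence $\ell=0$. \qed

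\begin{thebibliography}{99}

\bibitem{Arv} J. N. Arvesen (1969). Jackknifing U-statistics. \emph{Ann. Math. Statist.} 40, 2076--2100.

\bibitem{BGZ} V. Bentkus, F. G\"otze and R. Zitikis (1994). Lower estimates of the convergence rate for U-statistics. \emph{Ann. Probab.} 22, 1707--1714.

\bibitem{BG} R. N. Bhattacharya and J. K. Ghosh (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.

\bibitem{DM} E. B. Dynkin and A. Mandelbaum (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11, 739--745.

\bibitem{ES} B. Efron and C. Stein (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

\bibitem{Fel} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\bibitem{Hall83} P. Hall (1983). Inverting an Edgeworth expansion. \emph{Ann. Statist.} 11, 569--576.

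\bibitem{Hall87} P. Hall (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. \emph{Ann. Probab.} 15, 920--931.

\bibitem{Hel} R. Helmers (1991). On the Edgeworth expansion and the bootstrap approximation for a Studentized U-statistic. \emph{Ann. Statist.} 19, 470--484.

\bibitem{HS} J. Hofbauer and K. Sigmund (1998). \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press.

\bibitem{JM} G. S. James and A. J. Mayne (1962). Cumulants of functions of random variables. \emph{Sankhy\=a Ser. A} 24, 47--54.

\bibitem{JLWZ} B.-Y. Jing, Y. Liu, S. Wang and W. Zhou (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

\bibitem{LSZ} D. Leung, Q.-M. Shao and L. Zhang (2023). Another look at Stein's method for Studentized nonlinear statistics with an application to U-statistics. arXiv:2301.02098.

\bibitem{Mae} Y. Maesono (1997). Edgeworth expansions of a studentized U-statistic and a jackknife estimator of variance. \emph{J. Statist. Plann. Inference} 61, 61--84.

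\end{thebibliography}

\end{document}
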